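\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Polynomial-Time Imitation Learning\\ of Stochastic Stateful Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stateful policy carries an internal state from step to step, and a demonstration never shows that state. Imitation under partial observability therefore looks intractable: cloning an expert with one bit of memory is as hard as learning parity with noise, and planning in a known Partially Observable Markov Decision Process (POMDP) is NP-hard. We prove that demonstrations and a model together suffice. Consider any finite POMDP, given by its model or by a simulator whose hidden state can be set and read. We learn a stateful policy that matches the expert's occupancy of hidden states and actions to within $\eps$, in time polynomial in the size of the POMDP, the horizon, $1/\eps$, and the expert's memory size $m$. The expert must act on the same observations as the learner. It may have $m$ internal states, or be any recurrent network with Gaussian state noise, with $m=e^{D^2}$ when its state range has diameter $D$ in units of the noise. We assume no observability, mixing, coverage, or optimality, and use no backpropagation through time. The result follows from a general theorem: from samples of a hidden Markov model and queries to a discriminator's tests, one can learn in polynomial time a generator that fools the discriminator, even if the discriminator inspects the generator. The learned memory may be larger than the expert's, and the polynomials have high degree.
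\end{abstract}

\section{Introduction}

Acting well under partial observability requires memory. A stateful policy provides it through an internal state that is rewritten at every step, and learning such a policy means learning what to write. Demonstrations are a natural source of supervision for this task. However, they record only observations and actions, and never what the expert remembered.

The internal state is usually trained by Backpropagation Through Time (BPTT). \citet{alhafez} avoid BPTT by sampling the internal state together with the action. They combine this estimator with adversarial imitation learning and with a simulator that exposes its hidden state during training, and they obtain their main empirical results in that setting. Their theory concerns the gradient, so it leaves open whether a stateful expert can be imitated efficiently at all. Two classical results suggest that it cannot. Learning from demonstrations alone contains parity with noise \citep{kearns,mossel}, and planning from the model alone contains satisfiability \citep{papadimitriou}.

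In this paper, we show that the combined problem is solvable in polynomial time. In every finite POMDP whose model is available, the occupancy measure of a stochastic stateful expert that acts on the observations can be matched from passive demonstrations (Theorem~\ref{th:imitation}). The learner then attains the expert's return for all bounded rewards on states and actions at once. The running time is polynomial in the expert's memory size, which we define for finite memories and for the Gaussian internal states of \citet{alhafez}. In the Gaussian case, this size depends only on the range of the state relative to the noise, and not on the architecture or the dimension.

The main step is a theorem about sequence models (Theorem~\ref{th:main}). A discriminator can expose a poor imitator by rolling it out and estimating its advantages on the expert's histories. The obvious repair adds this test to the policy. The new policy then simulates the old one, and the cost multiplies with every repair. We construct a learner that uses the tests only to compute a table of numbers. Its policy reads the table and never calls a test, so the cost of running it stays bounded throughout training.

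\textbf{Related Work.} Occupancy matching goes back to \citet{abbeel} and \citet{ho}. Reductions based on the performance difference lemma \citep{kakadelangford,bagnell,swamy} require an optimizer over the policy class, which is the difficult part when policies have memory. Resets to a well-covering distribution do not make general policy classes learnable \citep{krishnamurthy}. For POMDPs, quasi-polynomial algorithms are known under observability \citep{golowich}, and algorithms with privileged information are known under observability or a deterministic filter condition \citep{cai}. \citet{li} study how much memory imitation requires. We know of no earlier polynomial-time guarantee for imitation in general finite POMDPs.

Hidden Markov models can be learned from samples under rank and conditioning assumptions \citep{hsu}. \citet{kakadehmm} introduced conditional queries for this problem, and \citet{liumoitra} proved that conditional samples suffice for every low-rank model. In imitation, such queries would require an interactive expert. The work of Liu and Moitra is the closest to ours, and we take from it the idea of controlling a filter's coefficients by a projection in relative entropy. Their analysis keeps the filter close to the true conditional law, which cannot be achieved efficiently from passive samples if parity with noise is hard. We replace the true laws by multiaccurate predictors \citep{trevisan,hebert,dwork} and give a likelihood-ratio argument that does not need closeness. Generic multiaccuracy produces predictors that call the tests, whereas our generator does not. We also use predictive state representations \citep{littman}, a table that grows with counterexamples \citep{angluin}, queries on spliced strings \citep{goldreich}, and an elliptical potential \citep{abbasi}.

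\section{Imitation of Stochastic Stateful Policies}

\noindent\textbf{Preliminaries.~~} We consider a POMDP with horizon $T$, $n$ hidden states, and finite sets $\cO$ of observations and $\cA$ of actions. At step $t$, the hidden state $s_t$ emits $o_t$, the agent takes $a_t$, and $s_{t+1}$ is drawn given $(s_t,a_t)$. A stochastic stateful policy starts from a fixed $z_1$ and draws $(a_t,z_{t+1})\sim\pi_t(\cdot\mid o_t,z_t)$. All kernels may depend on $t$. The occupancy measure is $d^\pi_t(s,a)=\Pr_\pi(s_t=s,a_t=a)$, and the return for a reward $r$ is $J_r(\pi)=\sum_t\langle r_t,d^\pi_t\rangle$. Running times count operations on real numbers, including $\exp$ and $\log$. We write $\nu(f)$ for the mean of $f$ under $\nu$.

\begin{assumption}\label{as:expert}
The expert $\pi_E$ is a stochastic stateful policy of \emph{memory size} at most $m$, where $m$ is known. This means one of the following.
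\begin{enumerate}
\item The internal state takes at most $m$ values.
\item Given $(o_t,z_t,a_t)$, we have $z_{t+1}\sim\mathcal N(\eta_t(o_t,z_t,a_t),\Upsilon)$ with $\Upsilon\succ0$. The maps $\eta_t$ are measurable, the range of each $\Upsilon^{-1/2}\eta_t$ has Euclidean diameter at most $D$, and $e^{D^2}\le m$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:access}
The learner receives independent demonstrations $(o_1,a_1,\dots,o_T,a_T)$ of $\pi_E$. It also has the model of the POMDP, or a simulator whose time step and hidden state it can set and read.
\end{assumption}

\subsection{The Dependence Between Past and Future}

We treat a demonstration as a string. Let $\mu$ be a law on $\Sigma_1\times\dots\times\Sigma_H$ with $|\Sigma_k|\le S$. At \emph{level} $k\in\{0,\dots,H\}$, a string splits as $x=gy$ into a prefix $g$ of length $k$ and a suffix $y$. Let $\mu_k$ and $\nu_k$ be their marginal laws, and let $\C_k:L^2(\mu_k)\to L^2(\nu_k)$ be the operator $(\C_ku)(y)=\E_\mu[u(g)\mid y]$. We define
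\[
K(\mu)=\max_k\|\C_k\|_*,
\]
where $\|\cdot\|_*$ is the sum of the singular values. The largest singular value is $1$. Hence $K(\mu)\ge1$, and $K(\mu)$ is at most the largest rank of the matrices $(\mu(gy))_{g,y}$. In particular, a hidden Markov model with $K$ states has $K(\mu)\le K$.

\begin{lemma}\label{lem:memory}
\textbf{(Memory of a Demonstration)} Under Assumption~\ref{as:expert}, the law $\mu$ of a demonstration, viewed as a string of length $H=2T$, satisfies $K(\mu)\le n|\cO||\cA|m$.
\end{lemma}

Appendix~\ref{app:memory} contains the proof. The lemma is the only place where we use the size of the expert's memory.

\subsection{Learning Against a Discriminator}

A \emph{generator} $\hat\mu$ reads symbols one at a time, updates an internal state, and outputs a law $\hat\mu(\cdot\mid h)$ for the symbol that follows the history $h$. It is defined on every history. We also write $\hat\mu$ for the law of the strings that it generates.

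Learning proceeds in rounds. In each round, the learner proposes a generator. An arbitrary \emph{discriminator} inspects it and returns a test, which is a function $\psi$ from strings to $[-1,1]$. The learner may query any test that it has received, on any string.

\begin{theorem}\label{th:main}
\textbf{(Learning Against Any Discriminator)} Let $K(\mu)\le K$ and $\eps,\xi\in(0,1)$. Given these parameters and independent samples from $\mu$, Algorithm~\ref{alg} stops, with probability at least $1-\xi$, in a round whose generator $\hat\mu$ and test $\psi$ satisfy
\[
\E_\mu\psi-\E_{\hat\mu}\psi\le\eps .
\]
The numbers of rounds, samples, test queries, and operations are polynomial in $H,S,K,1/\eps$, and $\log(1/\xi)$. The size and running time of every proposed generator are bounded by such a polynomial, and no generator queries a test.
\end{theorem}

We construct the learner in Section~\ref{sec:learner} and complete the proof in Appendix~\ref{app:main}.

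\textbf{The test is chosen after the generator.} Replaying stored samples fools any test fixed in advance, but it fails against a test that recognizes those samples. Theorem~\ref{th:main} covers such tests. It also covers tests that run the generator many times, and this is what imitation needs.

\textbf{Learning reduces to finding errors.} Suppose that the discriminator returns a test with advantage above $\eps$ whenever $\hat\mu$ is far from $\mu$ in total variation. Then the final generator is close to $\mu$. Thus, a family of hidden Markov models of polynomial size is efficiently learnable whenever such a discriminator can be implemented efficiently.

\subsection{Occupancy Matching Under Partial Observability}

At the action positions of the string, a generator is a stateful policy. We apply Theorem~\ref{th:main} with a test that sums this policy's own advantages along the string. The test has mean zero under the generator, and its mean under the demonstrations is the gap in return.

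\begin{theorem}\label{th:imitation}
\textbf{(Polynomial-Time Stateful Imitation)} Under Assumptions~\ref{as:expert} and~\ref{as:access}, for all $\eps,\xi\in(0,1)$, there is an algorithm that runs in time polynomial in $n,m,|\cO|,|\cA|,T,1/\eps$, and $1/\xi$, and outputs a stateful policy $\pi$ such that, with probability at least $1-\xi$,
\[
\sum_{t=1}^T\big\|d_t^{\pi}-d_t^{\pi_E}\big\|_1\le\eps .
\]
In particular, $|J_r(\pi)-J_r(\pi_E)|\le\eps$ for every reward with values in $[-1,1]$. The policy uses only its observations and its own actions, and each of its steps takes polynomial time.
\end{theorem}

Appendix~\ref{app:imitation} contains the proof.

\textbf{Neither source of information suffices alone.} We recall the two standard constructions. In the first, the observations are uniform bits, and the last action is rewarded if it equals the parity of a secret subset of them. An expert with $m=2$ answers correctly with probability $0.9$, so its demonstrations are noisy parity samples. Any policy with return $0.8$ reveals the secret by self-correction. In the second, the environment secretly draws a clause of a formula, shows nothing, and rewards the agent if its sequence of actions satisfies that clause. For a satisfiable formula with $c$ clauses, an expert with $m=1$ has return $1$. Any policy with return at least $1-1/(2c)$ plays a satisfying assignment with probability at least $1/2$.

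\section{Construction and Analysis of the Learner}\label{sec:learner}

We fix the following parameters, each of which depends only on the preceding ones:
\begin{equation}\label{eq:params}
\begin{gathered}
\zeta=\frac{\eps^2}{14H},\qquad \alpha=\frac{\zeta}{4S},\qquad L=\frac{16K}{\alpha\zeta^2},\qquad R=\frac{8L}{\zeta},\qquad \gamma=\frac{\zeta^3}{16K^2R^3},\\
B=\frac{64}{\gamma^2},\qquad p=\Big\lceil\frac{32K}{\gamma^2}\Big\rceil,\qquad \delta=\frac{\zeta^2}{4KSR^2\sqrt{pB}} .
\end{gathered}
\end{equation}

\textbf{Features and predictors.} At level $k$, the learner keeps a list of \emph{features} $u_{k,j}$, which map prefixes of length $k$ to $[-1,1]$. Each feature of level $k-1$ and each symbol $\sigma\in\Sigma_k$ also define the function
\[
u^\sigma_{k,j}(g)=u_{k-1,j}(g_1\dots g_{k-1})\,\mathbf 1\{g_k=\sigma\}.
\]
We call the functions $u_{k,j}$ and $u^\sigma_{k,j}$ the \emph{targets} of level $k$. Each target has a \emph{predictor}, $b_{k,j}$ or $b^\sigma_{k,j}$, which maps suffixes to $[-1,1]$. We collect these in vectors $b_k(y)$ and $b_k^\sigma(y)$. Initially, level $0$ has the single feature $1$ with predictor $1$, and the other levels have no features. Every other predictor starts at $0$.

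A function $f$ from suffixes to $[-1,1]$ is \emph{accurate at level $k$} if every target $u$ of that level, with its predictor $b$, satisfies
\begin{equation}\label{eq:accurate}
\big|\E_{gy\sim\mu}[(u(g)-b(y))f(y)]\big|\le\delta .
\end{equation}

\textbf{The generator.} In each round, we draw $N$ fresh strings and let $\hat\nu_k$ be the empirical law of their suffixes. The generator stores only the values of the predictors on these suffixes. After a history $h$ of length $k$, its internal state is a vector $c_h$ with one entry for each feature of level $k$. The function
\[
w_h=\langle c_h,b_k\rangle
\]
is its forecast of the density of the future relative to $\nu_k$. We start from $c_\emptyset=1$. For $h=h'\sigma$, we first condition on the new symbol:
\begin{equation}\label{eq:condition}
v_h=\langle c_{h'},b_k^\sigma\rangle,\qquad q_h=\hat\nu_k\big((v_h)_+\big)+\alpha,\qquad \rho_h=\frac{(v_h)_++\alpha}{q_h},\qquad \hat\mu(\sigma\mid h')=\frac{q_{h'\sigma}}{\sum_{\sigma'}q_{h'\sigma'}} .
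\end{equation}
We then represent $\rho_h$ with bounded coefficients by solving a convex program:
\begin{equation}\label{eq:project}
c_h=\operatorname*{arg\,min}_c\ \frac{\|c\|_2^2}{2B}+\hat\nu_k\Big(\max_{|\theta|\le R}\big\{\theta\langle c,b_k\rangle-\rho_he^\theta\big\}\Big).
\end{equation}
This is a regularized projection in relative entropy. For every suffix, stored or not, we define
\[
\phi_h=\clip_{[-R,R]}\log(w_h/\rho_h),\qquad \bar w_h=\rho_he^{\phi_h},
\]
where the logarithm of a nonpositive number is $-\infty$. Thus $\phi_h$ is the inner maximizer in~\eqref{eq:project}, and it is the logarithmic correction made by the projection. We set $\bar w_\emptyset=1$.

\begin{lemma}\label{lem:generator}
\textbf{(Properties of the Generator)} Suppose that each level has at most $p$ features. For $N$ polynomial in $H,S,K,1/\eps$, and $\log(1/\xi')$, the generator runs in polynomial time, and the following holds with probability at least $1-\xi'$. Every history $h$, of any length $k$, satisfies
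\begin{equation}\label{eq:P1}
\|c_h\|_2\le\sqrt B,\qquad \nu_k(\bar w_h)\le1+1/R,\qquad \nu_k(|w_h-\bar w_h|)\le2/R,
\end{equation}
and, if $k\ge1$,
\begin{equation}\label{eq:P2}
\|\nu_k(\phi_hb_k)\|_2\le2/\sqrt B,\qquad q_h\le\nu_k\big((v_h)_+\big)+2\alpha .
\end{equation}
\end{lemma}

\textbf{The two audits.} Given the test $\psi$, we transport it backward through the corrections. For a string $x$, write $\phi_k(x)=\phi_{x_{\le k}}(x_{>k})$, and set
\begin{equation}\label{eq:W}
W_H=e^{\eps\psi},\qquad W_{k-1}=\min\{L,\ e^{\phi_k}W_k\}.
\end{equation}
For a history $h$ of length $k<H$, consider the two suffix functions
\begin{equation}\label{eq:tests}
y\mapsto W_k(hy)/L\qquad\text{and}\qquad I_h(\sigma y')=\mathbf 1\{v_{h\sigma}(y')>0\}.
\end{equation}
We call $h$ \emph{good} if, for both of these functions $f$, the function $f$ is accurate at level $k$ and every restriction $f(\sigma\,\cdot)$ is accurate at level $k+1$. Let $\lambda_{j,k}$ be the law of a history of length $k$ whose first $j$ symbols come from $\mu$ and whose remaining symbols come from the generator. Finally, let
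\[
\Gamma_k(h,y')=R^{-2}\,\E_{gy\sim\mu}\big[\phi_g(y')\,\phi_h(y)\big].
\]
The learner audits two conditions by sampling:
\begin{enumerate}
\item[(A1)] $\lambda_{j,k}(h\text{ is not good})\le\delta$ for all $0\le j\le k<H$.
\item[(A2)] $(\mu_k\otimes\nu_k)(|\Gamma_k|>\gamma)\le\gamma^2$ for all $1\le k\le H$.
\end{enumerate}

\begin{lemma}\label{lem:sound}
\textbf{(Passing the Audits)} If \eqref{eq:P1}, \eqref{eq:P2}, (A1), and (A2) hold, then $\E_\mu\psi-\E_{\hat\mu}\psi\le\eps$.
\end{lemma}

The product of the factors $e^{\phi_k}$ acts as a likelihood ratio between $\hat\mu$ and $\mu$, as far as the audited functions can tell. Condition (A1) gives $\E_\mu W_0\le\E_{\hat\mu}e^{\eps\psi}$ up to a small error. Condition (A2) implies that each $\phi_k$ has nearly zero mean on real data. Jensen's inequality combines these two facts, and the errors add over time without being amplified.

\textbf{Repairs.} A failed audit yields one of two repairs.
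\begin{enumerate}
\item[(R1)] An audited function $f$ has $\pm\E_\mu[(u-b)f]\ge\delta/2$ for a target $u$ with predictor $b$. We replace $b$ by $\clip_{[-1,1]}(b\pm\delta f/2)$.
\item[(R2)] We have $|\Gamma_k(h,y')|\ge\gamma/2$, and $\phi_h/R$ is accurate at level $k$. We add the feature $g\mapsto\phi_g(y')/R$ to level $k$.
\end{enumerate}
The functions used in a repair are frozen in their current form.

\begin{lemma}\label{lem:progress}
\textbf{(Number and Cost of Repairs)} Suppose that \eqref{eq:P2} holds in every round. Then no level has more than $p$ features, and no predictor is repaired more than $4/\delta^2$ times. Every feature and every predictor can be evaluated with polynomially many operations and test queries.
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:generator}--\ref{app:progress}. The order of the parameters in~\eqref{eq:params} matters. The bounds $p$ and $B$ on the number of features and on the coefficients do not depend on $\delta$. We can therefore make the predictors accurate enough to absorb the coefficients, without enlarging the internal state.

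\section{Conclusions}

In a finite POMDP whose model is available, a stochastic stateful expert that acts on the observations can be imitated in time polynomial in its memory size. The learner neither sees nor identifies the expert's internal state, and it propagates no gradient through time. Noise in a bounded internal state, which \citet{alhafez} use to obtain a local gradient estimator, also limits the dependence between past and future, and this limit is what makes imitation tractable.

The result has several restrictions. It does not cover experts that see the hidden state, or continuous observations and actions. It matches occupancy measures and not whole trajectory laws. The learned memory may be polynomially larger than the expert's, and for Gaussian experts the running time is exponential in $D^2$. Finally, the polynomials in~\eqref{eq:params} are far too large for practical use, and we report no experiments. Whether a gradient-based method can achieve a similar guarantee remains open.

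\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Abbeel \& Ng(2004)]{abbeel}
P.~Abbeel and A.~Y. Ng. Apprenticeship learning via inverse reinforcement learning. In \emph{ICML}, 2004.

\bibitem[Al-Hafez et~al.(2024)]{alhafez}
F.~Al-Hafez, G.~Zhao, J.~Peters, and D.~Tateo. Time-efficient reinforcement learning with stochastic stateful policies. In \emph{ICLR}, 2024. arXiv:2311.04082.

\bibitem[Angluin(1987)]{angluin}
D.~Angluin. Learning regular sets from queries and counterexamples. \emph{Information and Computation}, 75(2), 1987.

\bibitem[Bagnell et~al.(2003)]{bagnell}
J.~A. Bagnell, S.~Kakade, A.~Y. Ng, and J.~Schneider. Policy search by dynamic programming. In \emph{NeurIPS}, 2003.

\bibitem[Cai et~al.(2024)]{cai}
Y.~Cai, X.~Liu, A.~Oikonomou, and K.~Zhang. Provable partially observable reinforcement learning with privileged information. In \emph{NeurIPS}, 2024.

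\bibitem[Dwork et~al.(2021)]{dwork}
C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[Goldreich \& Levin(1989)]{goldreich}
O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.

\bibitem[Golowich et~al.(2023)]{golowich}
N.~Golowich, A.~Moitra, and D.~Rohatgi. Planning and learning in partially observable systems via filter stability. In \emph{STOC}, 2023.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert}
U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Ho \& Ermon(2016)]{ho}
J.~Ho and S.~Ermon. Generative adversarial imitation learning. In \emph{NeurIPS}, 2016.

\bibitem[Hsu et~al.(2012)]{hsu}
D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78(5), 2012.

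\bibitem[Kakade \& Langford(2002)]{kakadelangford}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Kakade et~al.(2023)]{kakadehmm}
S.~Kakade, A.~Krishnamurthy, G.~Mahajan, and C.~Zhang. Learning hidden Markov models using conditional samples. In \emph{COLT}, 2023.

\bibitem[Kearns et~al.(1994)]{kearns}
M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. On the learnability of discrete distributions. In \emph{STOC}, 1994.

\bibitem[Krishnamurthy et~al.(2025)]{krishnamurthy}
A.~Krishnamurthy, G.~Li, and A.~Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

\bibitem[Li et~al.(2026)]{li}
X.~Li, F.~Xu, R.~Min, R.~Tian, and J.~Du. Minimal recurrent behavioral memory for imitation under partial observability. arXiv:2609.25757, 2026.

\bibitem[Littman et~al.(2001)]{littman}
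M.~L. Littman, R.~S. Sutton, and S.~Singh. Predictive representations of state. In \emph{NeurIPS}, 2001.

\bibitem[Liu \& Moitra(2025)]{liumoitra}
A.~Liu and A.~Moitra. Model stealing for any low-rank language model. In \emph{STOC}, 2025.

\bibitem[Mossel \& Roch(2005)]{mossel}
E.~Mossel and S.~Roch. Learning nonsingular phylogenies and hidden Markov models. In \emph{STOC}, 2005.

\bibitem[Papadimitriou \& Tsitsiklis(1987)]{papadimitriou}
C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Mathematics of Operations Research}, 12(3), 1987.

\bibitem[Swamy et~al.(2021)]{swamy}
G.~Swamy, S.~Choudhury, J.~A. Bagnell, and Z.~S. Wu. Of moments and matching: A game-theoretic framework for closing the imitation gap. In \emph{ICML}, 2021.

\bibitem[Trevisan et~al.(2009)]{trevisan}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

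\end{thebibliography}

\appendix
\section{Proofs of Theorems}

The kernel of $\C_k$ is $\kappa_k(g,y)=\mu(gy)/(\mu_k(g)\nu_k(y))$. Since its singular values are at most $1$, its Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\|\kappa_k\|^2_{L^2(\mu_k\otimes\nu_k)}=\|\C_k\|_\HS^2\le\|\C_k\|_*\le K .
\end{equation}
We use the following consequences of~\eqref{eq:params}:
\begin{equation}\label{eq:small}
(S+1)\sqrt{pB}\,\delta\le1/R,\qquad \sqrt p\,\delta\le1/\sqrt B=\gamma/8,\qquad \delta\le\min\{\alpha,\gamma^2,1/R\},\qquad KR^2\delta\le\zeta^2/2 .
\end{equation}

\subsection{Memory of a Demonstration}\label{app:memory}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
At levels $0$, $1$, and $2T$, the operator has rank at most $|\cO|$. At any other level, the prefix $g$ ends with $a_t$ or $o_{t+1}$ for some $1\le t<T$. Let
\[
U=(s_{t+1},o_{t+1},z_{t+1}),\qquad U'=(o_{t+1},a_{t+1},s_{t+2},z_{t+2}).
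\]
Then $g\to U\to U'\to y$ is a Markov chain. Write $\C_{X,Y}$ for conditional expectation from $L^2(X)$ to $L^2(Y)$. These operators are contractions, and they compose along Markov chains. For a finite memory, $U$ takes at most $n|\cO|m$ values, which bounds the rank and proves the claim.

For a Gaussian memory, let $F$ take at most $r$ values. Let $z=\eta+\omega$, where $\eta$ is random in the range of some $\eta_t$, and $\omega\sim\mathcal N(0,\Upsilon)$ is independent of $(F,\eta)$. Let $\varphi$ be the density of $\omega$, and let $\eta'$ be a conditionally independent copy of $\eta$ given $F$. Jensen's inequality gives
\begin{align*}
\|\C_{(F,\eta),(F,z)}\|_\HS^2
&=\sum_f\E\Big[\int\frac{\varphi(z-\eta)^2}{\E[\varphi(z-\eta')\mid F=f]}\,dz\ \Big|\ F=f\Big]\\
&\le\sum_f\E\Big[\int\frac{\varphi(z-\eta)^2}{\varphi(z-\eta')}\,dz\ \Big|\ F=f\Big]
=\sum_f\E\big[e^{\|\Upsilon^{-1/2}(\eta-\eta')\|^2}\mid F=f\big]\le rm .
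\end{align*}
Both $U$ and $U'$ have the form $(F,z)$, with $r\le n|\cO||\cA|$. The noise in $z_{t+1}$ is independent of $g$, of its mean, and of the finite part of $U$, taken jointly. Hence $\C_{g,U}$ factors through an operator of the form above. The same holds for $\C_{U,U'}$. Therefore
\[
\|\C_k\|_*\le\|\C_{U,U'}\|_\HS\,\|\C_{g,U}\|_\HS\le n|\cO||\cA|m. \qedhere
\]
\end{proof}

\subsection{Properties of the Generator}\label{app:generator}

\begin{proof}[Proof of Lemma~\ref{lem:generator}]
The predictor of level $0$ equals its target and is never repaired, so $w_\emptyset=\bar w_\emptyset=1$ and the claims hold for $k=0$. Let $k\ge1$, and drop the index $h$. The objective in~\eqref{eq:project} is strongly convex and differentiable, and its first-order condition is
\begin{equation}\label{eq:foc}
c/B+\hat\nu_k(\phi\, b_k)=0 .
\end{equation}
If $|\phi|<R$, then $w=\bar w$. If $\phi=R$, then $w\ge\bar w$, and if $\phi=-R$, then $w\le\bar w$. Using $\theta e^\theta\ge e^\theta-1$, we obtain the pointwise bound
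\[
\phi w=R|w-\bar w|+\phi\bar w\ \ge\ R|w-\bar w|+\bar w-\rho .
\]
Take the inner product of~\eqref{eq:foc} with $c$, and use $\hat\nu_k(\rho)=1$. This gives
\[
\|c\|_2^2/B+R\,\hat\nu_k(|w-\bar w|)+\hat\nu_k(\bar w)\le1 .
\]
Consequently, $\|c\|_2\le\sqrt B$, $\hat\nu_k(\bar w)\le1$, and $\hat\nu_k(|w-\bar w|)\le1/R$. By~\eqref{eq:foc}, also $\|\hat\nu_k(\phi b_k)\|_2\le1/\sqrt B$.

We now pass from $\hat\nu_k$ to $\nu_k$. The predictors are fixed before the $N$ strings are drawn. For each $k$ and $\sigma$, the functions $v_+$, $\bar w$, $|w-\bar w|$, and $\phi b_{k,j}$ are determined by the parameters $(c_{h'},c_h,q_h)$. These range over two balls of radius $\sqrt B$ and the interval $[\alpha,\sqrt{pB}+\alpha]$, in total dimension at most $2p+1$. Since
\[
\bar w=\clip_{[\rho e^{-R},\,\rho e^R]}(w)\le\max\{|w|,\rho\},
\]
all these functions are polynomially bounded. As $\rho$ is bounded below by an inverse polynomial, they are Lipschitz in the parameters, with constant $e^{O(R)}$ times a polynomial. A sufficiently fine net of the parameters therefore has polynomial log-cardinality. By Hoeffding's inequality and a union bound, a polynomial $N$ makes all empirical means $\delta/2$-accurate with probability at least $1-\xi'$.

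The ellipsoid method finds a point of the ball of radius $\sqrt B$ within distance $2^{-i}$ of the minimizer, in time polynomial in $i$ and the other parameters. By the Lipschitz bound, a polynomial $i$ changes each of the means above by at most $\delta/2$. We take this deterministically computed point as $c_h$. The argument holds for every preceding state in the ball, so numerical errors do not accumulate. Each mean is thus within $\delta$ of its exact empirical value, and~\eqref{eq:small} gives \eqref{eq:P1} and~\eqref{eq:P2}.
\end{proof}

\subsection{Passing the Audits}\label{app:sound}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
For a history $h$ of length $k$, define
\[
V_k(h)=\nu_k\big(\bar w_h\,W_k(h\,\cdot)\big).
\]
By~\eqref{eq:P1}, we have $0\le V_k\le2L$ and $V_H\le(1+\zeta)e^{\eps\psi}$. Moreover, $V_0=\E_\mu W_0$.

\emph{Step 1: one step of the generator.} For every suffix function $f$, the definition of the targets gives
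\[
\E_\mu\big[u_{k,j}(x_{\le k})f(x_{>k})\big]=\sum_\sigma\E_\mu\big[u^\sigma_{k+1,j}(x_{\le k+1})f(\sigma x_{>k+1})\big].
\]
Let $h$ be good, and let $f$ be either function in~\eqref{eq:tests}. Replace each target by its predictor, multiply by $c_{h,j}$, and sum over $j$. Since $\|c_h\|_1\le\sqrt{pB}$, we obtain from \eqref{eq:accurate} and~\eqref{eq:small} that
\begin{equation}\label{eq:transfer}
\Big|\nu_k(w_hf)-\sum_\sigma\nu_{k+1}\big(v_{h\sigma}f(\sigma\,\cdot)\big)\Big|\le1/R .
\end{equation}
Taking $f=I_h$, and using \eqref{eq:P1} and~\eqref{eq:P2}, gives
\begin{equation}\label{eq:mass}
\sum_\sigma q_{h\sigma}\le2S\alpha+\nu_k(w_hI_h)+\frac1R\le2S\alpha+1+\frac4R\le1+\zeta .
\end{equation}
Next, \eqref{eq:condition} and~\eqref{eq:W} give the pointwise bound
\[
v_{h\sigma}W_k\le q_{h\sigma}\rho_{h\sigma}e^{\phi_{h\sigma}}W_{k+1}=q_{h\sigma}\bar w_{h\sigma}W_{k+1}.
\]
Replace $\bar w_h$ by $w_h$ in $V_k(h)$, at a cost of $2L/R$, and apply~\eqref{eq:transfer} with $f=W_k(h\,\cdot)/L$. For good $h$, we obtain
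\[
V_k(h)\le\sum_\sigma q_{h\sigma}V_{k+1}(h\sigma)+\frac{3L}R\le(1+\zeta)\sum_\sigma\hat\mu(\sigma\mid h)V_{k+1}(h\sigma)+\frac{3\zeta}8 .
\]
By (A1), the other histories contribute at most $2L\delta\le\zeta/4$ to the mean under $\lambda_{j,k}$. Hence
\[
\lambda_{j,k}(V_k)\le(1+\zeta)\lambda_{j,k+1}(V_{k+1})+\zeta .
\]
Iterating from $k=j$, where $\lambda_{j,j}=\mu_j$, and using $H\zeta\le1/14$, we find for every $0\le j\le H$ that
\begin{equation}\label{eq:chain}
\mu_j(V_j)\le e^{2H\zeta}\big(\lambda_{j,H}(e^{\eps\psi})+H\zeta\big)\le4 .
\end{equation}

\emph{Step 2: the truncation loses little.} Let $\ell_k=(\phi_k+\log W_k-\log L)_+$, which lies in $[0,R]$. By~\eqref{eq:W},
\begin{equation}\label{eq:telescope}
\log W_0=\eps\psi+\sum_{k=1}^H(\phi_k-\ell_k).
\end{equation}
Let $h=h'\sigma$ have length $k$. If $h'$ is good, then $q_h\le2$ by~\eqref{eq:mass}, so $\rho_h\ge\alpha/2$. Since $(\log\theta)_+^2\le\theta$ for $\theta>0$, we have
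\[
\ell_k(hy)^2\le\frac{e^{\phi_h(y)}W_k(hy)}L\le\frac{2\,\bar w_h(y)W_k(hy)}{\alpha L}.
\]
For $h\sim\mu_k$, the history $h'$ has law $\lambda_{k-1,k-1}$, so it is good except with probability $\delta$. By~\eqref{eq:chain} with $j=k$,
\[
(\mu_k\otimes\nu_k)(\ell_k^2)\le\frac8{\alpha L}+R^2\delta\le\frac{\zeta^2}K .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:HS} give $\E_\mu\ell_k=(\mu_k\otimes\nu_k)(\kappa_k\ell_k)\le\zeta$.

\emph{Step 3: the corrections have small mean.} Let $\Phi:L^2(\nu_k)\to L^2(\mu_k)$ have kernel $\phi_g(y)/R$. Then $\|\Phi\|_\HS\le1$ and $\tr(\Phi\C_k)=\E_\mu\phi_k/R$. The operator $\Phi\C_k\Phi$ has kernel $\Gamma_k$. Since $|\Gamma_k|\le1$, condition (A2) gives $\|\Phi\C_k\Phi\|_\HS\le2\gamma$.

Let $\beta=|\tr(\Phi\C_k)|$, assume that $\beta>0$, and put $\tau=\beta/(2K)$. Let $\Phi_1$ be the part of $\Phi$ with singular values above $\tau$. The remainder contributes at most $\tau\|\C_k\|_*\le\beta/2$ to the trace. The pseudoinverse satisfies $\Phi\Phi_1^+\Phi=\Phi_1$. It also satisfies $\|\Phi_1^+\|_\HS\le\tau^{-2}$, because $\theta^{-2}\le\tau^{-4}\theta^2$ for $\theta>\tau$. Therefore
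\[
\frac\beta2\le|\tr(\Phi_1\C_k)|=|\tr(\Phi_1^+\Phi\C_k\Phi)|\le\frac{2\gamma}{\tau^2}.
\]
Thus $\beta^3\le16K^2\gamma=(\zeta/R)^3$, that is, $|\E_\mu\phi_k|\le\zeta$.

\emph{Step 4: conclusion.} By~\eqref{eq:telescope}, Steps 2 and 3, and Jensen's inequality,
\[
\eps\,\E_\mu\psi-2H\zeta\le\E_\mu\log W_0\le\log V_0 .
\]
Now use~\eqref{eq:chain} with $j=0$, where $\lambda_{0,H}=\hat\mu$. Since $\hat\mu(e^{\eps\psi})\ge1/e$, Hoeffding's lemma gives
\[
\log V_0\le\log\hat\mu(e^{\eps\psi})+(2+e)H\zeta\le\eps\,\E_{\hat\mu}\psi+\frac{\eps^2}2+5H\zeta .
\]
As $7H\zeta=\eps^2/2$, the two inequalities prove the claim.
\end{proof}

\subsection{Number and Cost of Repairs}\label{app:progress}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
\emph{Predictors.} The error $\E_\mu(u-b)^2$ starts at most at $1$. A repair (R1) lowers it by at least $2(\delta/2)^2-(\delta/2)^2=\delta^2/4$, and clipping cannot raise it. Hence each predictor is repaired at most $4/\delta^2$ times.

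\emph{Features.} Fix a level $k\ge1$. Let $G=\sum_ju_{k,j}\otimes u_{k,j}$, as an operator on $L^2(\mu_k)$, and let
\[
\Psi=\tr\big(\C_k(I+G)^{-1}\C_k^*\big).
\]
By~\eqref{eq:HS}, $0\le\Psi\le K$. Suppose that there are at most $p$ features and that (R2) adds $u$. Put $f=\phi_h/R$. Then $\|u\|,\|f\|\le1$ and $|\langle f,\C_ku\rangle|=|\Gamma_k(h,y')|\ge\gamma/2$. Since $f$ is accurate, \eqref{eq:P2} and~\eqref{eq:small} give
\[
\Big(\sum_j\langle f,\C_ku_{k,j}\rangle^2\Big)^{1/2}\le\|\nu_k(fb_k)\|_2+\sqrt p\,\delta\le\frac3{\sqrt B}\le\frac\gamma2 .
\]
We have $(I+G)^{-1}u=u-\sum_ja_ju_{k,j}$, where $a_j=\langle u_{k,j},(I+G)^{-1}u\rangle$ and
\[
\|a\|_2^2=\langle u,G(I+G)^{-2}u\rangle\le1/4 .
\]
Pairing with $f$ gives $\|\C_k(I+G)^{-1}u\|\ge\gamma/2-\gamma/4=\gamma/4$. By the Sherman--Morrison formula, adding $u$ lowers $\Psi$ by
\[
\frac{\|\C_k(I+G)^{-1}u\|^2}{1+\langle u,(I+G)^{-1}u\rangle}\ge\frac{\gamma^2}{32}.
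\]
By induction, the number of features never exceeds $32K/\gamma^2\le p$. In particular, there are polynomially many repairs in total.

\emph{Cost.} We keep the generator of every round. Evaluating a feature $g\mapsto\phi_g(y')/R$ takes one run of its generator on $g$, together with the predictor values at $y'$, which we store when the feature is created.

To evaluate the predictors of level $k$ on a suffix $y$, process all repairs (R1) of levels $l\ge k$ in chronological order. Evaluate each on the suffix $y^{(l)}$ of $y$ that has length $H-l$, and keep all intermediate values. The function used in a repair of level $l$ is one of
\[
W_l(h\,\cdot)/L,\qquad W_{l-1}(h\,\cdot)/L,\qquad I_h,\qquad \mathbf 1\{v_h>0\},\qquad \phi_h/R,
\]
for a stored history $h$ of length $l$. Its value at $y^{(l)}$ requires one run of that round's generator on $hy^{(l)}$ and at most one query to that round's test. It also requires that round's predictors of levels $l'\ge l$, but only at the points $y^{(l')}$, where they have already been computed. No predictor is evaluated at any other point. Each repair therefore adds a polynomial amount to the cost.
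\end{proof}

\subsection{Learning Against Any Discriminator}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Run Algorithm~\ref{alg} with
\[
M=1+(H+1)p\big(1+\lceil4/\delta^2\rceil(S+1)\big),\qquad N'=\big\lceil\delta^{-1}\log\big(3M(H+1)^2/\xi\big)\big\rceil .
\]
All samples are fresh, so we may condition on the past, including the discriminator's choices. By Lemma~\ref{lem:generator} with $\xi'=\xi/(3M)$, the bounds \eqref{eq:P1} and~\eqref{eq:P2} hold in every round, except with probability $\xi/3$. By Hoeffding's inequality, polynomially many samples make all estimates in the algorithm as precise as stated, except with probability $\xi/3$. Each round has at most $(H+1)^2$ batches of $N'$ audit samples. Except with probability $\xi/3$, every batch whose condition fails contains a violating sample; for (A2), this uses $\delta\le\gamma^2$.

Suppose that none of these exceptional events occurs. Then every repair satisfies the requirements of (R1) or (R2). By Lemma~\ref{lem:progress}, no level exceeds $p$ features, and there are fewer than $M$ repairs. Thus some round ends without a repair. A violating sample would have triggered one, so (A1) and (A2) hold in that round, and Lemma~\ref{lem:sound} gives the guarantee. The resource bounds follow from Lemmas~\ref{lem:generator} and~\ref{lem:progress}. A generator stores at most $(H+1)(S+1)pN$ predictor values and uses only \eqref{eq:condition} and~\eqref{eq:project}.
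\end{proof}

\subsection{Polynomial-Time Stateful Imitation}\label{app:imitation}

\begin{proof}[Proof of Theorem~\ref{th:imitation}]
\emph{Known model.} Apply Theorem~\ref{th:main} to the demonstration law $\mu$, with $K$ from Lemma~\ref{lem:memory}, accuracy $\eps/(8T^2)$, and failure probability $\xi/2$. Write $h_t=(o_1,a_1,\dots,o_t)$. A proposed generator defines the stateful policy $\pi(a\mid h_t)=\hat\mu(a\mid h_t)$. We construct the discriminator's response.

The Bayes filter computes the belief over $s_t$ given $h_t$ in polynomial time, and it detects histories that the environment cannot produce. Any policy that acts on observations has this belief as the law of $s_t$ given $(h_t,a_t)$, because its action probabilities cancel in Bayes' rule. We can therefore estimate $d^{\pi_E}$ by averaging beliefs over fresh demonstrations, and we estimate $d^\pi$ by simulation. Compute both estimates, $\tilde d^{\pi_E}$ and $\tilde d^{\pi}$, to $\ell_1$ error $\eps/8$, summed over $t$. With $r=\sign(\tilde d^{\pi_E}-\tilde d^{\pi})$, we have
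\begin{equation}\label{eq:dual}
\sum_t\|d_t^{\pi_E}-d_t^\pi\|_1\le J_r(\pi_E)-J_r(\pi)+\eps/2 .
\end{equation}

Let $Q(h_t,a)\in[-T,T]$ be the expected reward from step $t$ onward when we take $a$ after $h_t$ and then follow $\pi$. Set $Q=0$ on impossible histories. Let $\tilde Q(h_t,a)$ be an average over rollouts started from the belief, and $0$ on impossible histories. We draw the random numbers for these rollouts once and reuse them for all inputs, so $\tilde Q$ is a fixed function. There are at most $T(|\cO||\cA|)^T$ inputs. By Hoeffding's inequality and a union bound, polynomially many rollouts give $\|\tilde Q-Q\|_\infty\le\eps/(8T)$. We choose the sample sizes so that the discriminator's estimates succeed in all rounds with probability at least $1-\xi/2$. The discriminator returns
\[
\psi(x)=\frac1{2T^2}\sum_{t=1}^T\Big(\tilde Q(h_t,a_t)-\sum_a\pi(a\mid h_t)\tilde Q(h_t,a)\Big)\in[-1,1].
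\]
This test runs only the model and the current generator, so each query takes polynomial time.

Under $\hat\mu$, the action $a_t$ has law $\pi(\cdot\mid h_t)$, so $\E_{\hat\mu}\psi=0$, whatever observations the generator produces. Under $\mu$, let $V(h_t)=\sum_a\pi(a\mid h_t)Q(h_t,a)$, with $V=0$ after step $T$. Then
\[
Q(h_t,a_t)=\E\big[r_t(s_t,a_t)+V(h_{t+1})\mid h_t,a_t\big].
\]
Telescoping gives the performance difference identity
\[
\E_\mu\sum_t\big(Q(h_t,a_t)-V(h_t)\big)=J_r(\pi_E)-J_r(\pi).
\]
In the final round, we therefore have
\[
J_r(\pi_E)-J_r(\pi)\le2T^2\big(\E_\mu\psi-\E_{\hat\mu}\psi\big)+\eps/4\le\eps/2 .
\]
Together with~\eqref{eq:dual}, this proves the theorem for a known model.

\emph{Simulator.} Let $N_0$ bound the number of demonstrations used above for accuracy $\eps/2$ and failure probability $\xi/3$. This bound depends on the POMDP only through its size. Let
\[
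\tau=\min\Big\{\frac{\xi}{6TN_0},\ \frac{\eps}{16T^2}\Big\}.
\]
With polynomially many simulator calls, estimate the initial law and every transition and observation law to total variation distance $\tau$, with failure probability $\xi/3$. For any policy, its trajectory laws in the true and estimated models are then within total variation distance $2T\tau$. Hence the $N_0$ demonstrations can be coupled with demonstrations of $\pi_E$ in the estimated model, with failure probability $\xi/3$. Run the algorithm on the estimated model. The occupancy measures of $\pi$ and $\pi_E$ each differ between the two models by at most $4T^2\tau\le\eps/4$ in total $\ell_1$ distance, which completes the proof.
\end{proof}

\section{Algorithm Pseudocode}

Algorithm~\ref{alg} uses the parameters in~\eqref{eq:params}, with $N$ from Lemma~\ref{lem:generator} and $M,N'$ from Appendix~\ref{app:main}. A sample from $\mu_k\otimes\nu_k$ is the prefix of one fresh string paired with the suffix of another. The algorithm aborts if a level would exceed $p$ features or if all $M$ rounds end in repairs.

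\begin{algorithm}[ht]
\caption{Learning a generator against a discriminator}\label{alg}
\begin{algorithmic}[1]
\State Initialize the features and predictors as in Section~\ref{sec:learner}
\For{at most $M$ rounds}
  \State Draw $N$ strings, build $\hat\mu$ from \eqref{eq:condition} and~\eqref{eq:project}, and receive a test $\psi$
  \For{each $0\le j\le k<H$, each of $N'$ samples $h\sim\lambda_{j,k}$, and each $f$ in~\eqref{eq:tests}}
    \State \Call{Check}{$k,f$}, and \Call{Check}{$k+1,f(\sigma\,\cdot)$} for every $\sigma\in\Sigma_{k+1}$
  \EndFor
  \For{each $1\le k\le H$ and each of $N'$ samples $(h,y')\sim\mu_k\otimes\nu_k$}
    \State \Call{Check}{$k,\phi_h/R$}
    \State Compute an estimate $\tilde\Gamma$ of $\Gamma_k(h,y')$ with error at most $\gamma/4$
    \If{$|\tilde\Gamma|>3\gamma/4$} apply (R2) and start the next round \EndIf
  \EndFor
  \State \Return $\hat\mu$
\EndFor
\Statex
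\Function{Check}{$k,f$}
  \For{each target $u$ of level $k$, with predictor $b$}
    \State Compute a sample mean $\tilde e$ that estimates $\E_\mu[(u-b)f]$ with error at most $\delta/4$
    \If{$|\tilde e|>3\delta/4$} apply (R1) with the sign of $\tilde e$ and start the next round \EndIf
  \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\end{document}
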